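# Exactness of Projection-Based Integral Quadratic Constraints for the Regional Stability of Nonlinear ODEs Coupled to Dissipative Linear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a nonlinear ordinary differential equation (ODE) coupled through the boundary to a linear 1D partial differential equation (PDE). The PDE is assumed to obey an energy balance that controls its boundary values and to have a summable impulse response with a finite first moment. This covers any finite set of delays, boundary-damped strings and flux-driven stable reaction-diffusion equations. The PDE is replaced by two Integral Quadratic Constraints (IQCs) on its Legendre projection of order $N$. For a $C^1$ vector field, we prove that the loop has a finite gain $\gamma$ on a compact convex region if and only if this finite-dimensional model admits a polynomial storage function for some $N$. For polynomial data, this yields a necessary and sufficient hierarchy of semidefinite programs. For analytic vector fields, $N=O(\log(2+\gamma))$ suffices, and a time-delay example shows that this growth is optimal. The same IQCs give asymptotically exact bounds on long-time averages.

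## 1. Introduction

Delays, transmission lines and diffusive media are often modeled by a linear PDE, while the device attached to them is nonlinear. The IQC approach (Megretski and Rantzer, 1997) suits this situation. The PDE is replaced by quadratic inequalities on the outputs of a finite-dimensional filter, and a storage function (Willems, 1972) is sought for what remains. It is then natural to ask how much is lost in this replacement.

Barreau, Scherer, Gouaisbaut and Seuret (2020) proposed a filter that computes the Legendre coefficients of the PDE state from its boundary values. They combined the Bessel inequality, as used by Seuret and Gouaisbaut (2015), with the terminal costs of Scherer and Veenman (2018). Their result is a sufficient condition for linear loops, and they mention nonlinearities as a motivation for the IQC formulation. For linear time-delay systems, Bajodek, Seuret and Gouaisbaut (2022) proved that the Bessel–Legendre conditions become necessary at high order.

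For nonlinear delay systems, the computational tests known to us are only sufficient. They use sums of squares (Papachristodoulou, Peet and Lall, 2009), IQCs with polynomial storage functions (Pfifer and Seiler, 2015), or Bessel–Legendre inequalities (El Haskouki and Gernandt, 2026). In fluid mechanics, Goulart and Chernyshenko (2012) similarly combine finitely many modes with the energy of the remainder. Converse results with polynomial functions are available for ODEs, both for exponential stability (Peet, 2009) and for time averages (Tobasco, Goluskin and Doering, 2018). Rosa and Temam (2022) extend the latter to fluid equations, with an inequality that is still posed on an infinite-dimensional set.

The aim of this paper is to show that the projection IQCs asymptotically lose nothing, even when the ODE is nonlinear. Under Assumptions 1 and 2 on the PDE, and on a compact convex region, we prove the following.

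- For a $C^1$ vector field, stability is equivalent to a finite-dimensional test with two scalar multipliers and a polynomial storage function. For polynomial data, the test is a hierarchy of semidefinite programs (Theorem 1).
- For an analytic vector field, a filter order logarithmic in the gain of the loop suffices (Theorem 2). This cannot be improved in general (Theorem 4).
- The resulting bounds on long-time averages converge to the exact value, with no stability assumption on the loop (Theorem 3).

Section 2 states the problem and Section 3 gives the stability theorems. The main estimate is derived in Section 4 and converted into storage functions in Section 5. Section 6 presents the example showing optimality, and Section 7 concludes.

**Notation:** $|\cdot|$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ refer to $L_2(0,1)$. $\Pi_N$ is the componentwise orthogonal projection onto the space $\mathcal P_N$ of polynomials of degree at most $N$. An element $\xi\in\mathcal P_N$ is identified with its coefficients in the orthonormal Legendre basis, so $|\xi|=\|\xi\|$. For a signal $g$ with values in a Euclidean space or in $L_2(0,1)$, $\|g\|_T$ is its $L_2$ norm over $(-\infty,T]$. A signal starts *from rest* if it vanishes on some half-line $(-\infty,t_0]$. Constants $c,c_0,c_1,\dots$ do not depend on the trajectory, the horizon $T$, the order $N$ or the gain $\gamma$. Constants $C$ may also depend on $N$, $\gamma$ and the multipliers.

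## 2. Problem Statement

We consider the interconnection
$$
\dot X=f(X,b)+d,\qquad z_t=\mathscr Az=\sum_{k=0}^mF_k\partial_x^kz,\qquad b=\mathscr Bz,\qquad K_{\mathscr B}b=KX. \tag{1}
$$
Here $X(t)\in\mathbb R^n$, $z(x,t)\in\mathbb R^l$ for $x\in(0,1)$, and $d$ is a disturbance. The vector $\mathscr Bz\in\mathbb R^{2ml}$ collects $z,\dots,\partial_x^{m-1}z$ at both endpoints. The matrix $F_m$ is invertible and $K_{\mathscr B}\in\mathbb R^{ml\times2ml}$ has full row rank. The map $f$ is $C^1$ on $\mathbb R^n\times\mathbb R^{2ml}$, with $f(0,0)=0$.

Integration by parts against polynomials gives matrices $A_N,B_N$ such that
$$
\Pi_N\mathscr Az=A_N\Pi_Nz+B_N\mathscr Bz,\qquad z\in H^m(0,1). \tag{2}
$$
Hence $\xi=\Pi_Nz$ obeys $\dot\xi=A_N\xi+B_Nb$. This is the filter of Barreau et al. (2020). Note that $z\mapsto(\Pi_Nz,\mathscr Bz)$ is onto, since compactly supported functions can adjust $\Pi_Nz$ without changing $\mathscr Bz$.

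**Assumption 1.** There are symmetric matrices $S\succ0$, $Q$, $Q'$, a continuous matrix function $R(x)\succeq0$, and a constant-coefficient differential operator $\mathscr D$ of order at most $m$ such that, for all $z\in H^m$ and $b=\mathscr Bz$,
$$
2\langle z,S\mathscr Az\rangle=b^\top Qb-\|\mathscr Dz\|^2,\qquad
2\langle z,R\mathscr Az\rangle\le b^\top Q'b-\|z\|^2. \tag{3}
$$
As in (2), $\Pi_N\mathscr Dz$ is a linear function $D_N(\Pi_Nz,\mathscr Bz)$. Define
$$
s_N(\xi,b)=b^\top Qb-|D_N(\xi,b)|^2,\qquad r_N(\xi,b)=b^\top Q'b-|\xi|^2 .
$$
We also require that, for some $\kappa>0$ and some order $N=N_0$,
$$
s_N(\xi,b)\le\kappa|K_{\mathscr B}b|^2-\kappa^{-1}|b|^2\quad\text{for all }(\xi,b). \tag{4}
$$

Condition (4) is a matrix inequality on the PDE alone. By the Bessel inequality, it then holds for every $N\ge N_0$.

**Lemma 1.** *Under Assumption 1, for each smooth input $u$ from rest there is a unique solution from rest of $z_t=\mathscr Az$, $K_{\mathscr B}\mathscr Bz=u$ that is smooth in time with values in $H^m$. For some $c_0\ge1$,*
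$$
\|z(t)\|\le c_0\sup|u|,\qquad \|z\|_t\le c_0\|u\|_t .
$$
*Moreover, if $\lambda\ge1$ and $\|u^{(j)}\|_t\le M\lambda^j$ for $0\le j\le k$, then $\|\partial_x^jz\|_t\le M(c_0\lambda)^{j+1}$ for $0\le j\le k-1$.*

**Proof.** By (3), (4) and the Bessel inequality,
$$2\langle z,S\mathscr Az\rangle\le\kappa|K_{\mathscr B}b|^2-\kappa^{-1}|b|^2.$$
The restriction $\mathscr A_0$ of $\mathscr A$ to $\{K_{\mathscr B}\mathscr Bz=0\}$ is therefore dissipative for $\langle\cdot,S\cdot\rangle$, and $I-\mathscr A_0$ is injective. It is also onto, because it imposes $ml$ boundary conditions on an $ml$-dimensional affine space of solutions of a differential equation. The Lumer–Phillips theorem and a lifting of the boundary data (Curtain and Zwart, 1995, Section 3.3) give $z$. Applying this to the derivatives of $u$ gives smoothness.

For small $\iota>0$ we have $\frac d{dt}\langle z,(S+\iota R)z\rangle\le\kappa|u|^2-\iota\|z\|^2$, which yields the first two bounds.

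Finally, let $Z=(z,\dots,\partial_x^{m-1}z)$. Since $F_m$ is invertible, $\|Z\|\le c(\|z\|+\|z_t\|)$ and $Z_x=E_0Z+E_1Z_t$ for constant matrices $E_0,E_1$. Thus $\|\partial_t^iZ\|_t\le cM\lambda^{i+1}$ for $i\le k-1$. The last bound follows from $\partial_x^jZ=(E_0+E_1\partial_t)^jZ$. $\square$

**Assumption 2.** In Lemma 1, $\mathscr Bz=\mu*u$ for a matrix-valued measure $\mu$ on $[0,\infty)$ with $\int(1+t)\,d|\mu|(t)<\infty$.

**Example 1.** A system with delays $h_1,\dots,h_p>0$ is obtained from $\partial_tz_i=-h_i^{-1}\partial_xz_i$ and $z_i(0,t)=X(t)$. Take $S=\operatorname{diag}(h_iI)$, $R=(1-x)S$ and $\mathscr D=0$. Then
$$
s_N=|z(0)|^2-|z(1)|^2,\qquad r_N=|z(0)|^2-|\xi|^2 ,
$$
and $\mu$ is a finite sum of Dirac masses. These are the two multipliers of Barreau et al. (2020, Lemmas 1 and 2), with scalar weights.

**Example 2.** In Riemann coordinates, a boundary-damped string reads $z^\pm_t=\mp z^\pm_x$, with $z^+(0)=a_0z^-(0)+u$, $z^-(1)=a_1z^+(1)$ and $|a_0a_1|<1$. Take $R=\operatorname{diag}(1-x,x)$ and $S=\operatorname{diag}(1,s)$, where $a_0^2<s$ and $sa_1^2<1$. The measure $\mu$ is a geometric series of Dirac masses.

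**Example 3.** Let $z_t=(-1)^{k+1}\partial_x^{2k}z-az$ with $a>0$, and prescribe the derivatives of orders $k,\dots,2k-1$ at both ends. For $k=1$ this is a flux-driven reaction-diffusion equation. Take $S=1$, $R=1/(2a)$ and $\mathscr D=\sqrt2(\partial_x^k,\sqrt a)$.

The boundary form vanishes when $K_{\mathscr B}b=0$. If $\Pi_{2k-1}z=0$ and $\Pi_{2k-1}\partial_x^kz=0$, integration by parts against Hermite interpolation polynomials shows that the traces of order below $k$ vanish. So $s_{2k-1}$ is negative definite on $\{K_{\mathscr B}b=0\}$, and Finsler's lemma gives (4).

Here $\mathscr A_0$ is self-adjoint with form domain $H^k$, and these traces are bounded on the domain of $(-\mathscr A_0)^\theta$ for some $\theta<1/2$. Their impulse response is thus $O(t^{-2\theta}e^{-at/2})$, and Assumption 2 holds.

We write $\Delta X=\mu*(KX)$ for every bounded continuous $X$. This operator is causal and time-invariant, and it is bounded both in the supremum norm and in each norm $\|\cdot\|_T$. A *trajectory* is a Lipschitz curve $X$ on $(-\infty,T]$ starting from rest. It is the response of (1) to the disturbance
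$$
d[X]=\dot X-f(X,\Delta X).
$$
A *complete solution* is a bounded $C^1$ curve on $\mathbb R$ with $d[X]=0$. We fix a compact convex set $\mathcal X\subset\mathbb R^n$ with $0$ in its interior.

**Definition 1.** The **gain** $\gamma\in[0,\infty]$ of (1) on $\mathcal X$ is the least constant such that $\|X\|_T\le\gamma\|d[X]\|_T$ for all trajectories with values in $\mathcal X$. The system is **stable on $\mathcal X$** if $\gamma<\infty$.

Our goal is a finite-dimensional test that is equivalent to this property.

## 3. Exact IQC Theorem

By (3) and the Bessel inequality, smooth solutions from rest satisfy the finite-horizon IQCs
$$
\int_{-\infty}^Ts_N(\xi,b)\,dt-\langle\xi(T),S\xi(T)\rangle\ge0,\qquad\int_{-\infty}^Tr_N(\xi,b)\,dt\ge0 .
$$
By Lemma 1 and Assumption 2, there is $\varrho_0>0$ bounding $\|z(t)\|$ and $|b(t)|$ along all smooth trajectories in $\mathcal X$. Fix any $\varrho\ge\varrho_0$ and set
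$$
\mathcal Q_N=\mathcal X\times\{|\xi|\le\varrho\},\qquad
\Sigma_N=\{(X,\xi,b):(X,\xi)\in\mathcal Q_N,\ |b|\le\varrho,\ K_{\mathscr B}b=KX\}.
$$
For a function $V(X,\xi)$, let $\mathscr LV=\nabla_XV\cdot f(X,b)+\nabla_\xi V\cdot(A_N\xi+B_Nb)$.

**Definition 2.** A **certificate of order $N$** consists of scalars $\sigma,\tau\ge0$, $\epsilon>0$ and a polynomial $V$ with $V(0)=0$, $\nabla V(0)=0$, such that
$$
\mathscr LV+\sigma s_N+\tau r_N\le-\epsilon\big(|X|^2+|\xi|^2+|b|^2\big)\quad\text{on }\Sigma_N, \tag{5}
$$
$$
V+\sigma\langle\xi,S\xi\rangle\ge\epsilon\big(|X|^2+|\xi|^2\big)\quad\text{on }\mathcal Q_N. \tag{6}
$$

For linear $f$ and quadratic $V$, these are the two matrix inequalities of Barreau et al. (2020, Theorem 1).

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $f$ be $C^1$. The following are equivalent.*

1. *System (1) is stable on $\mathcal X$.*
2. *The only complete solution with values in $\mathcal X$ is $X=0$, and, with $\hat\mu$ the Laplace transform of $\mu$,*
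$$\det\big(sI-f_X(0,0)-f_b(0,0)\hat\mu(s)K\big)\ne0\quad\text{for }\operatorname{Re}s\ge0 .$$
3. *A certificate of some order exists.*
4. *A certificate of every sufficiently large order exists.*

*Suppose in addition that $f$ is polynomial and that $\mathcal X$ is described by finitely many polynomial inequalities, one of which defines a ball centered at $0$. Then the certificate can be chosen so that the slack in each of (5) and (6) has the form $p_0+\sum_ip_ig_i$ on the subspace $K_{\mathscr B}b=KX$. Here the $p_i$ are sums of squares and the $g_i\ge0$ are the inequalities defining the region.*

In the polynomial case, after normalizing $\epsilon=1$, the search at fixed order and degree is a semidefinite program. The next result bounds the order.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $f$ be real analytic, and let the gain $\gamma$ on $\mathcal X$ be finite. Then a certificate exists for every*
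$$N\ge c\log(2+\gamma).$$
*The constant $c$ depends only on the PDE, $K$, $\mathcal X$, $\varrho$, and the width and bound of a holomorphic extension of $f$ around a real ball determined by these data.*

The implication $4\Rightarrow3$ is trivial. We now prove $3\Rightarrow1\Leftrightarrow2$. The remaining claims are proved in Section 5.2.

We will use the following *compactness property*. Let $X_j$ be trajectories in $\mathcal X$ on $(-\infty,j]$ with $\int_{-j}^j|d[X_j]|^2dt\to0$. They are equicontinuous on compact intervals, so a subsequence converges locally uniformly to some $X$. Since $\mu$ is finite, $\Delta X_j\to\Delta X$ pointwise and boundedly. Hence $X$ is a complete solution in $\mathcal X$.

**Proof of $3\Rightarrow1\Leftrightarrow2$.**

*Step 1: $3\Rightarrow1$.* Along a smooth trajectory in $\mathcal X$, set $\xi=\Pi_Nz$ and
$$
\mathbf V=V(X,\xi)+\sigma\langle z,Sz\rangle+\tau\langle z,Rz\rangle. \tag{7}
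$$
By (6) and the Bessel inequality, $\mathbf V\ge0$. By (3) and (5),
$$
\dot{\mathbf V}\le-\epsilon(|X|^2+|\xi|^2)-\tau\|z-\xi\|^2+\nabla_XV\cdot d .
$$
Since $|\nabla_XV|\le C(|X|+|\xi|)$, integration gives $\|X\|_T\le C\|d\|_T$. Causal mollification preserves the convex set $\mathcal X$ and extends this bound to Lipschitz trajectories.

*Step 2: $1\Rightarrow2$.* Write $A=f_X(0,0)$ and $B=f_b(0,0)$. Scaling a trajectory to zero gives $\|X\|_T\le\gamma\|\dot X-AX-B\Delta X\|_T$. By density and complexification, this applies to $X=e^{st}v$ with $\operatorname{Re}s>0$. Thus $|v|\le\gamma|(sI-A-B\hat\mu(s)K)v|$, and this extends to $\operatorname{Re}s=0$ by continuity.

Let $X$ be a complete solution in $\mathcal X$ and put $X_j(t)=\min\{1,(t+j)_+\}X(t)$. Then $d[X_j]$ vanishes before $-j$. It is bounded by $c(|X|+|\Delta X|+|\Delta X_j|)$ on $[-j,1-j]$ and by $c|\Delta(X-X_j)|$ afterwards. The last quantity is at most $c|\mu|([t+j-1,\infty))$, which is square integrable by Assumption 2.

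So $d[X_j]$ is bounded in $L_2(\mathbb R)$ uniformly in $j$, and therefore $X\in L_2(\mathbb R)$. The same bounds now give $\|d[X_j]\|_{L_2(\mathbb R)}\le c\|X\|_{1-j}\to0$. Hence $X=0$.

*Step 3: $2\Rightarrow1$.* We use the Paley–Wiener theorem for Volterra integro-differential equations with a finite measure as kernel (Gripenberg, Londen and Staffans, 1990, Chapter 3). It states that, under the determinant condition, the fundamental solution $\Gamma$ of $\dot X=AX+B\Delta X$ is integrable. Its derivative is then integrable too, so $\Gamma\in L_1\cap L_2$.

A trajectory in $\mathcal X$ satisfies $X=\Gamma*(d+g)$, where $g=f(X,\Delta X)-AX-B\Delta X$ is uniformly bounded. Let $M$ bound $\Delta$ in the supremum and $L_2$ norms. Choose $\alpha>0$ so that
$$
|g|\le\frac{|X|+|\Delta X|}{2(1+M)\|\Gamma\|_{L_1}}\quad\text{outside}\quad \mathcal E=\{t\le T:|X|+|\Delta X|>\alpha\}.
$$
Young's inequality gives $\|X\|_T\le c(\|d\|_T+|\mathcal E|^{1/2})$. It remains to bound the measure of $\mathcal E$.

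By the compactness property, there are $T_0,\vartheta>0$ such that $\int_{t-T_0}^{t+T_0}|d|^2\ge\vartheta$ for every $t\in\mathcal E$ with $t\le T-T_0$. Integrating over these $t$ yields
$$|\mathcal E|\le T_0+2T_0\vartheta^{-1}\|d\|_T^2 .$$
If $\mathcal E$ is not empty, $|X|$ reaches $\alpha'=\alpha/(1+M)$ at some first time, and no earlier time lies in $\mathcal E$. At that time the convolution formula gives $\alpha'\le\|\Gamma\|_{L_2}\|d\|_T+\alpha'/2$, so $\|d\|_T$ is bounded below. In all cases, $|\mathcal E|$ is at most a constant times $\|d\|_T^2$. $\square$

**Corollary 1.** *Consider $\dot X(t)=f(X(t),X(t-h_1),\dots,X(t-h_p))$ with $f\in C^1$ and $f(0)=0$. If the origin is globally asymptotically stable and its linearization is exponentially stable, then a certificate exists for every $\mathcal X$ as above. Conversely, a certificate for $\mathcal X$ implies both properties, provided all solutions exist for $t\ge0$ and eventually stay in $\mathcal X$.*

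**Proof.** We use statement 2 of Theorem 1 and standard facts on limit sets (Hale and Verduyn Lunel, 1993). Under global asymptotic stability, the $\alpha$-limit set of a complete solution is nonempty, compact and invariant, so it contains $0$. Lyapunov stability then forces that solution to vanish. Conversely, statement 2 gives local exponential stability. Every $\omega$-limit set consists of complete solutions in $\mathcal X$, so it equals $\{0\}$. $\square$

**Remark 1.** The certificates constructed below have $\sigma,\tau>0$. Then (7) is a coercive Lyapunov functional that decays exponentially in the region when $d=0$. Its non-quadratic part depends on finitely many variables only.

## 4. The Projection Methodology for Nonlinear Loops

### 4.1 General idea

Inequality (5) treats $b$ as an arbitrary signal compatible with the boundary conditions. We must therefore control the mismatch $b-\Delta X$. The filter detects its slowly varying part, but not its fast part. A linear ODE attenuates a fast mismatch, whereas a nonlinear ODE can rectify it into a slow force.

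The remedy is that the first relation in (3) is an equality, so a fast mismatch must draw its energy from the fast part of $X$. This is expressed through the quadratic form
$$
E_N(\xi,b)=s_N(\xi,b)-2\langle\xi,S(A_N\xi+B_Nb)\rangle ,
$$
which is the power delivered to the unresolved part of the state.

**Lemma 2.** *For every $p\in\mathcal P_N$, $E_N(\xi-p,b-\mathscr Bp)=E_N(\xi,b)$.*

**Proof.** Any pair $(\xi,b)$ can be written as $(\Pi_Nz,\mathscr Bz)$. The symmetric bilinear form of $E_N$, evaluated at $(p,\mathscr Bp)$ and at this pair, is
$$
(\mathscr Bp)^\top Q\mathscr Bz-\langle\mathscr Dp,\Pi_N\mathscr Dz\rangle-\langle Sp,\Pi_N\mathscr Az\rangle-\langle S\mathscr Ap,\Pi_Nz\rangle .
$$
The projections can be removed, since $\mathscr Dp$, $Sp$ and $S\mathscr Ap$ are polynomials of degree at most $N$. The expression then vanishes by polarization of the identity in (3). $\square$

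We may thus subtract from $(\xi,b)$ a polynomial approximation of any smooth solution of the PDE. That solution will be driven by a smoothed version of $X$.

### 4.2 Smoothing by prediction

Ordinary mollification produces an error proportional to $\dot X$. We need an error proportional to $d[X]$, which we obtain by averaging short-time predictions. The construction is a causal, quantitative counterpart of the analyticity of complete solutions of analytic delay equations (Nussbaum, 1973). It uses the classical cutoff functions with finitely many controlled derivatives (Hörmander, 1983, Chapter 1).

**Lemma 3.** *Let $f$ be real analytic. There are $\delta_0\in(0,1]$ and $c_1\ge1$ with the following property. For every trajectory $X$ in $2\mathcal X$, every $\delta\in(0,\delta_0]$ and every integer $k\ge1$, there is a smooth $\tilde X$ from rest such that*
$$
\|X-\tilde X\|_T\le2\delta\|d[X]\|_T,\qquad
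\|\tilde X^{(j)}\|_t\le2\Big(\frac{c_1k}\delta\Big)^j\|X\|_t\quad(0\le j\le k,\ t\le T). \tag{8}
$$
*Without analyticity, the same holds with $\dot X$ in place of $d[X]$.*

**Proof.** The last sentence is the lemma applied to $f=0$. So let $f$ be analytic and put $\mathbf f(Y)=f(Y,\Delta Y)$.

Fix $\alpha>0$ small, and consider continuous $\mathbb C^n$-valued curves from rest whose values lie within $\alpha$ of $2\mathcal X$. For such curves, $(Y,\Delta Y)$ stays in a convex complex set on which $f$ is holomorphic with bounded derivative. Hence $\mathbf f$ is holomorphic, bounded and Lipschitz for the supremum norm. For some $L$ it also satisfies
$$
\|\mathbf f(Y)-\mathbf f(Y')\|_t\le L\|Y-Y'\|_t,\qquad\mathbf f(0)=0 . \tag{9}
$$

Consider the differential equation on curves
$$\partial_\theta Y_\theta=\mathbf f(Y_\theta),\qquad Y_0=X .$$
Picard iteration gives a solution that is holomorphic in $\theta$ on a neighborhood of the disc $|\theta|\le2\delta_0$, with $\delta_0$ independent of $X$ and $T$. It is real for real $\theta$ and vanishes on the same initial half-line as $X$. We take $\exp(2L\delta_0)\le2$. Gronwall's inequality along rays gives $\|Y_\theta\|_t\le2\|X\|_t$, and Cauchy's estimates give
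$$
\|\partial_\theta^jY_\theta\|_t\le2\,j!\,\delta_0^{-j}\|X\|_t,\qquad0\le\theta\le\delta_0 . \tag{10}
$$

The value $Y_\theta(s)$ predicts $X(s+\theta)$ from the past of $X$ at time $s$. Indeed, for $s\le T-\theta$, time invariance of $\mathbf f$ gives
$$
Y_\theta(s)-X(s+\theta)=\int_0^\theta\Big(\mathbf f(Y_\vartheta)(s)-\mathbf f\big(X(\cdot+\vartheta)\big)(s)-d[X](s+\vartheta)\Big)d\vartheta .
$$
By (9) and Gronwall's inequality,
$$
\|Y_\theta-X(\cdot+\theta)\|_{T-\theta}\le2\theta\|d[X]\|_T . \tag{11}
$$

Rescale a fixed smooth probability density so that its support lies in $(0,\delta/k)$, and let $\chi$ be the convolution of $k$ copies. Then $\chi$ is supported in $(0,\delta)$ and $\|\chi^{(j)}\|_{L_1}\le(ck/\delta)^j$ for $j\le k$. Define
$$
\tilde X(t)=\int\chi(\theta)Y_\theta(t-\theta)\,d\theta=\int\chi(t-s)Y_{t-s}(s)\,ds .
$$
The first expression and (11) give the first bound in (8). Differentiating the second expression with Leibniz's rule, and using (10) with $i!\le k^i$ for $i\le k$, gives the second bound with $c_1=c+1$. $\square$

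### 4.3 The mismatch estimate

Parametrize the boundary conditions as $b=K_{\mathscr B}^+KX+K_{\mathscr B}^\perp u$. Here $K_{\mathscr B}^+$ is the pseudoinverse and the columns of $K_{\mathscr B}^\perp$ are an orthonormal basis of $\ker K_{\mathscr B}$. A *relaxed trajectory* is a solution $q=(X,\xi)$ on $[0,T]$ of
$$
\dot X=f(X,b),\qquad\dot\xi=A_N\xi+B_Nb, \tag{12}
$$
with $u$ measurable, $|u|\le\varrho$ and $X\in2\mathcal X$.

We extend $X$ to $t<0$ by $(1+t)_+X(0)$ and define the mismatch $e=b-\Delta X$ on $[0,T]$. The signals $e,b,\xi$ are set to zero for $t<0$. Since $f$ is Lipschitz on bounded sets,
$$
|d[X]|\le c|e|\ \text{ on }[0,T],\qquad\|d[X]\|_T\le c\big(\|e\|_T+|X(0)|\big). \tag{13}
$$

**Proposition 1.** *Under Assumptions 1 and 2, there are $N_1$ and a sequence $\varepsilon_N\to0$ such that every relaxed trajectory of order $N\ge N_1$ satisfies*
$$
\int_0^TE_N(\xi,b)\,dt\le-\frac{\|e\|_T^2}{4\kappa}+\varepsilon_N\big(\|X\|_T^2+\|\xi\|_T^2\big)+C|q(0)|^2 . \tag{14}
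$$
*If $f$ is real analytic, then $\varepsilon_N\le c\,2^{-N/c}$, where $c$ and $N_1$ depend only on the data listed in Theorem 2.*

**Proof.** In this proof the constants $c$ are also independent of $\delta$, until $\delta$ is chosen in Step 3.

*Step 1: a polynomial comparison solution.* For $\delta\in(0,\delta_0]$, put
$$N'=N-m,\qquad k=\Big\lfloor\frac{\delta N'}{2c_0c_1}\Big\rfloor,\qquad\lambda=\frac{c_1k}\delta,$$
so that $c_0\lambda\le N'/2$. Assume $N\ge N_0$ and $k\ge m+2$. Take $\tilde X$ from Lemma 3, and let $\tilde z$ solve the PDE with input $K\tilde X$. Lemma 1, applied to this input and to its derivative, gives
$$
\|\partial_x^{k-2}\tilde z\|_t+\|\partial_x^{k-2}\tilde z_t\|_t\le c\,(N'/2)^k\|X\|_t .
$$

We use the standard Legendre estimate (Schwab, 1998, Section 3.3). For $j\le N'/2$ it reads
$$
\|(I-\Pi_{N'})v\|^2\le\frac{(N'+1-j)!}{(N'+1+j)!}\int_0^1x^j(1-x)^j|v^{(j)}|^2dx\le(N')^{-2j}\|v^{(j)}\|^2 .
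$$
Define $p(t)\in\mathcal P_N$ by $\partial_x^mp=\Pi_{N'}\partial_x^m\tilde z$, with the same derivatives of order below $m$ as $\tilde z$ at $x=0$. Taking $j=k-2-m$, we obtain for all $t\le T$
$$
\sum_{i=0}^m\|\partial_x^i(\tilde z-p)\|_t+\|\tilde z_t-p_t\|_t\le a_N\|X\|_t,\qquad a_N=cN^{m+2}2^{-k}. \tag{15}
$$
We assume $N$ is large enough that $a_N\le1$.

*Step 2: energy balance of the difference.* On $[0,T]$, set
$$\eta=\xi-p,\qquad\zeta=b-\mathscr Bp,\qquad g=p_t-\mathscr Ap .$$
By (2), $A_N\eta+B_N\zeta=\dot\eta+g$. Lemma 2 and (4) give
$$
\begin{aligned}
\int_0^TE_N(\xi,b)\,dt&=\int_0^T\big(s_N(\eta,\zeta)-2\langle\eta,S(\dot\eta+g)\rangle\big)dt\\
&\le\langle\eta(0),S\eta(0)\rangle+\int_0^T\big(\kappa|K_{\mathscr B}\zeta|^2-\kappa^{-1}|\zeta|^2-2\langle\eta,Sg\rangle\big)dt .
\end{aligned}
$$
We bound these terms in turn, with norms taken on $[0,T]$ for $\eta$, $\zeta$ and $g$.

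- We have $\zeta-e=\Delta(X-\tilde X)+\mathscr B(\tilde z-p)$ and $K_{\mathscr B}\zeta=K(X-\tilde X)+K_{\mathscr B}\mathscr B(\tilde z-p)$. By (15), both have norm at most $c(\|X-\tilde X\|_T+a_N\|X\|_T)$.
- Since $\tilde z_t=\mathscr A\tilde z$, (15) gives $\|g\|_T\le ca_N\|X\|_T$.
- Lemma 1, (8) and (15) give $\|\eta\|_T\le\|\xi\|_T+c\|X\|_T$.
- The same estimates at $t=0$ give $\|p(0)\|^2\le2\|p\|_0\|p_t\|_0\le C|X(0)|^2$.

Using $|\zeta|^2\ge\frac12|e|^2-|\zeta-e|^2$, we conclude that
$$
\int_0^TE_N\,dt\le-\frac{\|e\|_T^2}{2\kappa}+c\|X-\tilde X\|_T^2+ca_N\big(\|X\|_T^2+\|\xi\|_T^2\big)+C|q(0)|^2 . \tag{16}
$$

*Step 3: choice of $\delta$.* If $f$ is analytic, (8) and (13) give $\|X-\tilde X\|_T\le c\delta(\|e\|_T+|X(0)|)$. For a small $\delta$ *independent of $N$*, the contribution of $e$ is absorbed by half of the first term in (16). Then $k$ grows linearly with $N$, and $\varepsilon_N=ca_N$ decays exponentially.

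If $f$ is only $C^1$, we have instead
$$\|X-\tilde X\|_T\le2\delta\|\dot X\|_T\le c\delta(\|e\|_T+\|X\|_T+|X(0)|).$$
With $\delta=N^{-1/2}$, (14) holds for large $N$ with $\varepsilon_N=c(\delta^2+a_N)\to0$. $\square$

## 5. Generating Storage Functions

### 5.1 A finite-dimensional converse

The next lemma turns an inequality along trajectories into a pointwise one. It regularizes the available storage of Willems (1972), and its final approximation step follows Peet (2009).

Let $\mathcal O$ be a bounded open set, $\mathcal Q\subset\mathcal O$ a compact convex neighborhood of $0$, and $\mathcal U$ a closed ball centered at $0$. Let $F$ be $C^1$ with $F(0,0)=0$. A *path* is a solution of $\dot q=F(q,u)$ on some $[0,T]$, $T\ge0$, with $q\in\mathcal O$ and measurable $u\in\mathcal U$.

**Lemma 4.**

*(a) Let $\ell$ be continuous, and let $W_1(q)$ be the supremum of $\int_0^T\ell(q,u)\,dt$ over paths starting at $q$. If $W_1$ is bounded on $\mathcal O$, then for each $\iota>0$ there is a smooth $W$ such that*
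$$0\le W\le W_1+\iota,\qquad\nabla W\cdot F+\ell\le\iota\qquad\text{on }\mathcal Q\times\mathcal U .$$

*(b) Let $\ell$ be a quadratic form and put $\ell_a=\ell+a(|q|^2+|u|^2)$. Suppose that, for some $a>0$, all paths satisfy*
$$\int_0^T\ell_{3a}\,dt\le C|q(0)|^2. \tag{17}$$
*Then there are $\epsilon>0$ and a polynomial $W$ with $W(0)=0$, $\nabla W(0)=0$, such that $W\ge\epsilon|q|^2$ and $\nabla W\cdot F+\ell_\epsilon\le0$ on $\mathcal Q\times\mathcal U$.*

**Proof.** *(a)* The function $W_1$ is nonnegative, and $W_1(q(t))+\int_0^t\ell\,ds\le W_1(q(0))$ along paths. It may be discontinuous. For $\nu,h>0$, define
$$
W_2(q)=\inf_{q'\in\mathcal O}\Big\{W_1(q')+\nu\log\big(1+|q-q'|/h\big)\Big\}.
$$
This function is Lipschitz, and $0\le W_2\le W_1$ on $\mathcal O$. Any $q'$ within $1$ of the infimum satisfies $|q-q'|\le h\exp((1+\sup W_1)/\nu)$.

Take $q$ in a fixed compact neighborhood of $\mathcal Q$ inside $\mathcal O$, a near-minimizer $q'$, and a constant input $u$. For small $h$, the solutions from $q$ and $q'$ remain in $\mathcal O$ for a uniform positive time. Their distance grows at most by the factor $\exp(Lt)$, where $L$ is a Lipschitz constant of $F$. The penalty therefore increases by at most $\nu Lt$. Letting $q'$ approach the infimum gives
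$$
W_2(q(t))-W_2(q)\le-\int_0^t\ell(q(s),u)\,ds+(\nu L+o(1))\,t ,
$$
where $o(1)\to0$ uniformly as $h\to0$.

Choose $\nu$ small, then $h$ small. At all points of differentiability we get $\nabla W_2\cdot F+\ell\le\iota/2$ for every $u\in\mathcal U$. Since $\nabla W_2$ is bounded and $F,\ell$ are uniformly continuous on compact sets, a sufficiently fine mollification of $W_2$ proves (a).

*(b) Step 1: a quadratic storage for the linearization.* Let $\dot q=Aq+Bu$ be the linearization. By scaling, it satisfies (17) for all bounded inputs. Taking $q(0)=0$ and $T\to0$ shows $\ell_{3a}(0,u)\le0$. We claim that, for some $P\succ0$, the form $2q^\top P(Aq+Bu)+\ell_{2a}(q,u)$ is negative definite.

If not, the separation theorem provides a nonzero $Z=(Z_{ij})\succeq0$ such that
$$
\operatorname{tr}(\ell_{2a}Z)\ge0,\qquad AZ_{11}+BZ_{21}+(AZ_{11}+BZ_{21})^\top\succeq0,
$$
where forms are identified with their matrices. In particular $\operatorname{tr}(\ell_{3a}Z)>0$. With $G=Z_{21}Z_{11}^+$, write
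$$Z=\begin{bmatrix}I\\G\end{bmatrix}Z_{11}\begin{bmatrix}I\\G\end{bmatrix}^\top+\operatorname{diag}(0,Z_0),\qquad Z_0\succeq0 .$$
Let $H$ be the matrix of $q\mapsto\ell_{3a}(q,Gq)$. Since $\ell_{3a}(0,u)\le0$, we get $\operatorname{tr}(HZ_{11})>0$.

Put $A_G=A+BG$ and $Y(t)=e^{-A_Gt}Z_{11}e^{-A_G^\top t}$. Then $Y\succeq0$ and $\dot Y\preceq0$. Inequality (17) with $u=Gq$ gives, for every $Y_0\succeq0$,
$$
\int_0^t\operatorname{tr}\big(He^{A_Gs}Y_0e^{A_G^\top s}\big)ds\le C\operatorname{tr}Y_0 .
$$
Choosing $Y_0=Y(T)$ with $t=T$, and then $Y_0=-\dot Y(t)$, we obtain
$$
\int_0^T\operatorname{tr}(HY)\,dt\le C\operatorname{tr}Y(T),\qquad\operatorname{tr}\big(H(Z_{11}-Y(t))\big)\le-C\operatorname{tr}\dot Y(t).
$$
Integrating the second inequality and adding the first gives $T\operatorname{tr}(HZ_{11})\le C\operatorname{tr}Z_{11}$ for all $T$. This contradiction proves the claim.

Set $W_0=q^\top Pq$. For some $r>0$,
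$$\nabla W_0\cdot F+\ell_{2a}\le0\qquad\text{for }|q|\le r,\ u\in\mathcal U .$$
For small $u$ this follows from Taylor's formula. For the remaining $u$ it follows from $\ell_{2a}(0,u)<0$ and compactness.

*Step 2: gluing.* Let $\nu\in(0,1)$. Using a slowly varying function of $\log|q|$, choose $r'<r$ and a smooth cutoff $0\le\chi\le1$ with
$$\chi=1\text{ for }|q|\le r',\qquad\chi=0\text{ for }|q|\ge r,\qquad|\nabla\chi|\le\nu/|q| .$$
Apply (a) to $\ell_{2a}$ with $\iota=\nu r'^2$, and call the result $W_3$. For $|q|\ge r'$, (17) gives $|W_0-W_3|\le C|q|^2$, with $C$ independent of $\nu$. Also $|F|\le C(|q|+|u|)$. Hence $W_4=\chi W_0+(1-\chi)W_3+\nu|q|^2$ satisfies
$$
W_4\ge\nu|q|^2,\qquad\nabla W_4\cdot F+\ell_{2a}\le C\nu(|q|^2+|u|^2).
$$
Fix $\nu$ with $C\nu\le a$.

*Step 3: polynomial approximation.* The function $W_4$ is smooth, and quadratic near $0$. Approximate it in $C^2(\mathcal Q)$ by a polynomial and remove the affine part of that polynomial. The error is at most $\iota'|q|^2$ and its gradient at most $\iota'|q|$, with $\iota'$ arbitrarily small. Both inequalities persist with a positive margin. $\square$

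### 5.2 End of the proofs of Theorems 1 and 2

*Step 1: enlarging the region.* Suppose $\gamma<\infty$. Let $X$ be a trajectory in $(1+\iota)\mathcal X$ with $0<\iota\le1$, and let $Y=X/(1+\iota)$. Then
$$
\big|(1+\iota)\,d[Y]-d[X]\big|\le c\iota\big(|X|+|\Delta X|\big). \tag{18}
$$
So $\|X\|_T\le\gamma(\|d[X]\|_T+c\iota\|X\|_T)$. Fix $\iota$ small enough that the gain on $(1+\iota)\mathcal X$ is at most $2\gamma$, and set
$$\mathcal O=\operatorname{int}\big((1+\iota)\mathcal X\big)\times\{|\xi|<\varrho+1\}.$$

*Step 2: the inequality along relaxed trajectories.* For a relaxed trajectory in $\mathcal O$, the gain bound, (13) and $b=e+\Delta X$ give
$$
\|X\|_T^2+\|b\|_T^2+\int_0^Tb^\top Q'b\,dt\le c_2(1+\gamma)^2\big(\|e\|_T^2+|X(0)|^2\big). \tag{19}
$$
Take $\tau=1$ and $\sigma=4\kappa c_2(1+\gamma)^2$. Let $N\ge N_1$ satisfy
$$\sigma\varepsilon_N\le\tfrac12 . \tag{20}$$
Adding (19) to $\sigma$ times (14) cancels the terms in $\|e\|_T^2$ and leaves
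$$
\int_0^T\Big(\sigma E_N+r_N+\tfrac12\big(|X|^2+|\xi|^2+|b|^2\big)\Big)dt\le C|q(0)|^2 .
$$

Since $|u|\le|b|\le c(|X|+|u|)$, Lemma 4(b) applies to (12) with $\ell=\sigma E_N+r_N$, $\mathcal Q=\mathcal Q_N$ and $\mathcal U=\{|u|\le\varrho\}$. Let $W$ be the resulting polynomial and set $V=W-\sigma\langle\xi,S\xi\rangle$. Then $\mathscr LV+\sigma s_N=\mathscr LW+\sigma E_N$, so (5) and (6) hold.

Condition (20) holds for all large $N$, which proves $1\Rightarrow4$. For analytic $f$ it holds as soon as $N\ge c\log(2+\gamma)$, which proves Theorem 2.

*Step 3: sums of squares.* Assume the data are polynomial, and halve $\epsilon$. The slack in (5) or (6) is then a polynomial $g(v)$ in linear coordinates $v$ on the relevant subspace. It has no terms of degree below two, and $g(v)\ge\epsilon'|v|^2$ on the region for some $\epsilon'>0$.

Write $g=v^\top H(v)v$ with $H$ a symmetric polynomial matrix. Since the region is a neighborhood of $0$, $H(0)\succ0$. The matrix
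$$H_\lambda(v)=H(v)+\lambda\big(|v|^2I-vv^\top\big)$$
represents the same $g$. It is positive definite near $0$ for all $\lambda\ge0$. By Finsler's lemma and compactness, it is positive definite on the whole region for large $\lambda$.

We now use the theorem of Scherer and Hol (2006). It states that a polynomial matrix that is positive definite on $\{g_i\ge0\}$ equals $S_0+\sum_ig_iS_i$ with sum-of-squares matrices $S_i$, provided the $g_i$ generate an Archimedean quadratic module. The ball constraints ensure this condition here. Multiplying by $v^\top$ and $v$ completes the proof. $\square$

### 5.3 Application to long-time averages

Proposition 1 does not use stability, so it also applies to oscillating or chaotic loops. For a $C^1$ observable $\Phi(X,b)$, define
$$
\beta^*=\lim_{T\to\infty}\ \sup_X\ \frac1T\int_0^T\Phi(X,\Delta X)\,dt ,
$$
where $X$ ranges over complete solutions in $\mathcal X$. The limit exists by subadditivity.

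Let $\beta_N$ be the infimum of all $\beta$ for which some polynomial $V$ and some $\sigma,\tau\ge0$ satisfy
$$
\Phi+\mathscr LV+\sigma s_N+\tau r_N\le\beta\quad\text{on }\Sigma_N. \tag{21}
$$
To measure sensitivity to disturbances, let $\beta(\Lambda)$ be the infimum of all $\beta$ for which
$$\int_0^T\big(\Phi(X,\Delta X)-\beta-\Lambda|d[X]|^2\big)dt$$
is bounded above, over all $T\ge0$ and all trajectories in $\mathcal X$ that vanish for $t\le0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $f,\Phi$ be $C^1$. Then $\beta_N\to\beta^*$. More precisely, for $N\ge N_1$ and $\Lambda\ge1$,*
$$
\beta^*\le\beta_N\le\beta(\Lambda)+c\big(\Lambda^{-1}+\Lambda\varepsilon_N\big). \tag{22}
$$
*If $f$ is real analytic and $\beta(\Lambda)\le\beta^*+O(\Lambda^{-a})$ for some $a>0$, the convergence is exponential in $N$.*

**Proof.** *Step 1: lower bound.* Under (21), the functional (7) is bounded along smooth trajectories in $\mathcal X$. Differentiating it gives
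$$\int_0^T\Phi\,dt\le\beta T+C+C\int_0^T|d|\,dt .$$
Apply this to causal mollifications of the truncations $X_j$ of a complete solution used in Section 3, and pass to the limit. This gives $\beta^*\le\beta$.

*Step 2: upper bound.* Take $\mathcal O$ as in Section 5.2 with $\iota=1/\Lambda$. For a relaxed trajectory in $\mathcal O$, put $Y=X/(1+\iota)$. By (13) and (18), on $[0,T]$,
$$|d[Y]|+|\Phi(X,b)-\Phi(Y,\Delta Y)|\le c(|e|+\iota).$$
The interval $[-1,0]$ contributes only a bounded amount to the integral defining $\beta(\Lambda)$. Hence, for $\beta>\beta(\Lambda)$, the quantity
$$
\int_0^T\big(\Phi(X,b)-\beta-c\Lambda^{-1}\big)dt-c_3\Lambda\|e\|_T^2
$$
is bounded above. Add (14) multiplied by $\sigma=4\kappa c_3\Lambda$. Since $X$ and $\xi$ are bounded independently of $N$, the integrals of
$$\ell=\Phi+\sigma E_N-\beta-c(\Lambda^{-1}+\Lambda\varepsilon_N)$$
are bounded above. Lemma 4(a) and polynomial approximation in $C^1$ give (22), with $V=W-\sigma\langle\xi,S\xi\rangle$ and $\tau=0$.

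*Step 3: convergence.* Given $\nu>0$, choose $T_0$ such that all complete solutions in $\mathcal X$ have average at most $\beta^*+\nu$ on windows of length $T_0$. By the compactness property, there are $T_1\ge T_0$ and $\vartheta>0$ such that a trajectory in $\mathcal X$ with $\int_{t-T_1}^{t+T_1}|d|^2<\vartheta$ has average at most $\beta^*+2\nu$ on $[t,t+T_0]$.

Split $[0,T]$ into such windows. Apart from a bounded number at the end, the number of windows violating the condition is at most a constant times $\|d\|_T^2$. As $\Phi$ is bounded along trajectories in $\mathcal X$, we get $\beta(\Lambda)\le\beta^*+2\nu$ for large $\Lambda$.

Letting $N\to\infty$ and then $\Lambda\to\infty$ in (22) proves convergence. For the exponential rate, take $\Lambda=\varepsilon_N^{-1/2}$. $\square$

## 6. Example and Discussion

We now show that the logarithm in Theorem 2 is necessary, already for one scalar delay and a planar ODE. Let $z_t=-z_x$, with $y=z(0)=X_1$ and $w=z(1)$. As in Example 1, $s_N=y^2-w^2$ and $r_N=y^2-|\xi|^2$. Since the channel is scalar, $\sigma$ and $\tau$ cover all the multipliers given by Barreau et al. (2020). Take $\mathcal X=\{|X|\le2\}$ and $\varrho=3$.

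The function
$$\varphi(v)=v+\frac{10v}{9+16v^2}$$
is an analytic diffeomorphism of $\mathbb R$, with $\frac12\le\varphi'\le3$ and $|\varphi(v)|\ge|v|$. Summing a geometric series gives
$$
\varphi(\cos\theta)=\cos\theta+\sum_{j\ge0}(-1)^j2^{-2j-1}\cos\big((2j+1)\theta\big). \tag{23}
$$
Introduce coordinates $U$ through $X=(\varphi(U_1),U_2)$. For $0<\alpha\le\frac1{12}$, define the vector field $f_\alpha$ by
$$
\dot U=2\pi JU+\Big(\frac{(w-X_1)^2}{48}-\alpha\Big)U,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}. \tag{24}
$$
It is real analytic and affine in $\alpha$, so Theorem 2 applies with a constant independent of $\alpha$.

**Theorem 4.** *System (24) is stable on $\mathcal X$ with gain $\gamma_\alpha\le c/\alpha$. If $\sqrt{48\alpha}\le2^{-3N-7}$, it has no certificate of order $N$, even when $V$ is allowed to be any $C^1$ function. Consequently, as $\alpha\to0$, $\gamma_\alpha\to\infty$ and the least order of a certificate lies between two positive multiples of $\log\gamma_\alpha$.*

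**Proof.** *Step 1: the gain.* A disturbance $d$ adds to (24) a term $\tilde d$ with $|\tilde d|\le2|d|$. Along a trajectory in $\mathcal X$, we have $|U|\le2$, and $D(t)=X_1(t-1)-X_1(t)$ satisfies $|D|\le4$. Since $e^{2\pi J}=I$,
$$
U(t)-U(t-1)=\int_{t-1}^te^{2\pi J(t-s)}\Big(\big(\tfrac{D^2}{48}-\alpha\big)U+\tilde d\Big)ds .
$$
Thus $\|D\|_T\le3(\frac16\|D\|_T+\alpha\|U\|_T+\|\tilde d\|_T)$, that is, $\|D\|_T\le6(\alpha\|U\|_T+\|\tilde d\|_T)$. Integrating $U^\top\dot U$ gives
$$
\alpha\|U\|_T^2\le\tfrac1{12}\|D\|_T^2+\|U\|_T\|\tilde d\|_T\le6\alpha^2\|U\|_T^2+6\|\tilde d\|_T^2+\|U\|_T\|\tilde d\|_T .
$$
As $6\alpha^2\le\alpha/2$, it follows that $\gamma_\alpha\le c/\alpha$.

*Step 2: a spurious periodic orbit.* Put $a=\sqrt{48\alpha}$, $k=2N+3$ and $\omega=2\pi k$. The hypothesis becomes $2^Na\le2^{-k}/16$.

Let $U(t)=(\cos2\pi t,\sin2\pi t)$. By (23), the coefficient of $\cos\omega t$ in $y=\varphi(U_1)$ is $\varsigma2^{-k}$ with $\varsigma=\pm1$. Both values $w_\pm=y\pm a$ make $U$ a solution of (24). Give them the weights $\theta_\pm=\frac12(1\mp\varsigma\cos\omega t)$, so that their weighted mean is $\bar w=y-\varsigma a\cos\omega t$.

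The filter driven by $(y,\bar w)$ reads $\langle p,\dot\xi\rangle=\langle p',\xi\rangle+p(0)y-p(1)\bar w$ for $p\in\mathcal P_N$. It has the $1$-periodic solution
$$
\xi(t)=\Pi_Ny(t-\cdot)+\varsigma a\operatorname{Re}(e^{i\omega t}\eta),\qquad\text{where}\quad\int_0^1p\,\eta\,dx=\sum_{j\ge0}\frac{p^{(j)}(1)}{(i\omega)^{j+1}} .
$$
The orthonormal Legendre polynomial $L_\nu$ satisfies, for $j\le\nu$,
$$L_\nu^{(j)}(1)=\sqrt{2\nu+1}\,\frac{(\nu+j)!}{j!\,(\nu-j)!}\le\sqrt{2\nu+1}\,\frac{(\nu(\nu+1))^j}{j!}.$$
Therefore $\|\eta\|\le\frac{N+1}\omega\exp\big(\frac{N(N+1)}\omega\big)\le2^N$. Since $|y|\le1.4$, both points $(X,\xi,(y,w_\pm))$ lie in $\Sigma_N$ at all times.

*Step 3: both IQCs hold on average.* First,
$$
\int_0^1\sum_\pm\theta_\pm(y^2-w_\pm^2)\,dt=a\,2^{-k}-a^2\ge0 .
$$

Next, a real polynomial of degree at most $N$ keeps a constant sign on at least $k-N$ of the $k$ periods of $\cos\omega x$ in $[0,1]$. On each of these, its squared distance to $\cos\omega x$ is at least $1/(4k)$. Hence $\|\Pi_Ne^{-i\omega x}\|^2\le\frac78\le(\frac{15}{16})^2$.

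The complex amplitude of $\xi$ at frequency $\omega$ thus has norm at most $\frac{15}{16}2^{-k}+2^Na\le2^{-k}$. At every other frequency, the Bessel inequality bounds it by the amplitude of $y$. Parseval's identity gives $\int_0^1(y^2-|\xi|^2)\,dt\ge0$.

Now average (5) with the weights $\theta_\pm$ over one period. The filter is affine in $w$, so $\sum_\pm\theta_\pm\mathscr LV=\frac d{dt}V$, which integrates to zero. The left-hand side is therefore nonnegative, while the right-hand side is negative. So no certificate of order $N$ exists.

The least order is thus at least $\frac16\log_2(1/\alpha)-c$. Combined with Step 1 and Theorem 2, this proves the last assertion. $\square$

This example shows where the conservatism at order $N$ comes from. The nonlinearity creates harmonics of exponentially small amplitude above the band resolved by the filter. The IQCs allow their energy to be redistributed, and the ODE rectifies it. Proposition 1 shows that, for analytic vector fields, no effect larger than exponentially small is possible.

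## 7. Conclusion & Perspectives

For PDEs satisfying Assumptions 1 and 2, the Legendre filter and two quadratic constraints characterize the stability of a $C^1$ nonlinear loop on a compact convex region. They also determine its extreme long-time averages in the limit $N\to\infty$. For analytic vector fields, the worst-case order needed to certify stability is logarithmic in the gain.

Several questions remain open. The estimates concern the order of the filter and give no bound on the degree of the storage function. Condition (4) excludes the heat equation driven by Dirichlet data, whose boundary flux is not controlled by the input. Finally, Theorem 1 concerns trajectories that stay in the region. A version of Proposition 1 with sharp dependence on the initial state might show that the sublevel sets of (7) exhaust the domain of attraction.
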